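\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\MF}{\mathrm{MF}}

\begin{document}

\title{On the limit of mean-field stochastic control problems\\ with quadratic growth: emergence of major particles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal control of $N$ interacting diffusions when an unbounded action enters the drift and the diffusion coefficient. The dynamics are Lipschitz, the cost is coercive with quadratic growth, and both may depend nonlinearly on second order moments. We show that the optimal value need not converge to the value of the mean-field problem, strict or relaxed. For asymptotically homogeneous data we prove that it nevertheless converges, and we identify the limit. It is the value of a mean-field problem in which the planner may create any finite number of major particles, whose Brownian motions become a common noise. If the actions are bounded by $r_N\to\infty$ with $r_N/\sqrt N\to c\in[0,\infty]$, the limit is a continuous function of $c$, equal to the mean-field value at $c=0$. No convexity or ellipticity is assumed.
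\end{abstract}

\section{Introduction}

Consider a planner who minimizes the average cost of $N$ particles
\begin{equation}\label{particles}
\left\{
\begin{array}{l}
dX^i_t=b(t,X^i_t,\theta^N_t,u^i_t)\,dt+\sigma(t,X^i_t,\theta^N_t,u^i_t)\,dW^i_t,\\
X^i_0=x_0 .
\end{array}\right.
\end{equation}
They interact through $\theta^N_t$, which consists of their empirical law and of finitely many empirical moments of at most quadratic growth. Replacing $\theta^N_t$ by the law and the moments of one particle gives the mean-field control problem. That problem describes large systems only if the optimal values converge to its value.

Bahlali, Mezerdi and Mezerdi \cite{BMM} studied the mean-field problem with moment interactions and controlled diffusion. For bounded data and compact actions, they showed that its correct relaxation is driven by an orthogonal martingale measure. Their first example, mean-variance portfolio selection, has a different growth: the action is unbounded, it multiplies the noise, and the cost is quadratic. The general convergence theorems of Lacker \cite{La} and of Djete, Possama\"{\i} and Tan \cite{DPT} use the same relaxation and also stop short of this growth. They require coercivity of an order strictly larger than both the growth of $|\sigma|^2$ in the action and the order of the moments in the interaction. The quantitative results of \cite{CDJS,CDJM,Mu} concern control of the drift. Linear-quadratic models can be treated through Riccati equations \cite{HY}, but we know of no limit theorem for general nonlinear data with the same growth.

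We prove such a theorem for asymptotically homogeneous data, and the limit is in general not the mean-field problem. A particle that uses actions of size $\sqrt N$ has a cost of order one. It is invisible in the limit law, but it changes the second moments by a random amount of order one, and the planner can profit from this randomness. The limit problem therefore contains, next to the continuum, finitely many \emph{major particles}. They start from zero and follow the homogeneous part of the dynamics. Let $V(c)$ be the value of this problem when the number of major particles is free and their actions are bounded by $c$. Let $V_N(r)$ be the value of (\ref{particles}) with actions bounded by $r$. Under hypotheses $\mathbf{(H_1)}$--$\mathbf{(H_4)}$ below, Theorem \ref{main} states that
\[
V_N(r_N)\longrightarrow V(c)\qquad\text{if } r_N\to\infty\text{ and } r_N/\sqrt N\to c\in[0,\infty].
\]
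Here $V(0)$ is the mean-field value, and $c=\infty$ includes the unconstrained problem. When $V(c)<V(0)$, nearly optimal controls must concentrate energy on single particles, and $\theta^N$ must remain random (Theorem \ref{cond}). There is no gap if $\sigma$ has sublinear growth, or if the quadratic moments enter only the cost and are never rewarded (Corollary \ref{nogap}). No fixed number of major particles suffices for all problems.

Models with a major player go back to Huang \cite{Hu}, see also \cite{CZ}. There the major player is part of the data, while here it emerges from identical particles. Our proof cuts each trajectory into pieces living at separated scales, in the spirit of \cite{BL,Li}. The largest pieces become major particles. All the others are rescaled to a common size and replaced by a continuum. This last step combines the usual regularization of Fokker--Planck equations \cite{AGS,Fig} with the sliding controls of \cite{BMM}. A different way of shadowing controlled particles by a mean-field flow is used in \cite{Mu}.

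\section{Convergence of the value functions}

\subsection{Controlled particle systems}

The action set $\A$ is a closed cone of $\R^q$, not necessarily convex. We fix $\Psi:\R^d\to\R^{d'}$ with first coordinate $\Psi_1(x)=|x|^2$. The interaction variable is $\theta=(m,y)$, where $m$ is a probability on $\R^d$ with a finite first moment and $y\in\R^{d'}$. With $\mathcal W_1$ the Wasserstein distance, put
\[
\dd(\theta,\theta')=\mathcal W_1(m,m')+|y^\flat-y'^\flat|,\qquad y^\flat=\frac{y}{\sqrt{1+|y|}},\qquad |\theta|=\dd(\theta,\theta_0),\quad\theta_0=(\delta_0,0).
\]
An elementary computation gives
\begin{equation}\label{flat}
C^{-1}|y^\flat-y'^\flat|\le\frac{|y-y'|}{\sqrt{1+|y|+|y'|}}\le C|y^\flat-y'^\flat|,\qquad\text{hence}\quad |y^\flat-y'^\flat|^2\le C|y-y'|.
\end{equation}

A control of the $N$ particles consists of a filtered probability space, independent $d$-dimensional Brownian motions $W^1,\dots,W^N$ of its filtration, and progressive $\A$-valued processes $u^i$ with finite energy
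\[
\En(u)=E\int_0^T\|u_t\|^2dt,\qquad\|u_t\|^2=\frac1N\sum_i|u^i_t|^2 .
\]
The state is given by (\ref{particles}) with $\theta^N_t=\big(\frac1N\sum_i\delta_{X^i_t},\frac1N\sum_i\Psi(X^i_t)\big)$, and the cost is
\[
J_N(u)=\frac1N\sum_iE\Big[\int_0^Th(t,X^i_t,\theta^N_t,u^i_t)\,dt+g(X^i_T,\theta^N_T)\Big].
\]
For $r\in(0,\infty]$, $V_N(r)$ is the infimum of $J_N$ over controls with $|u^i_t|\le r$. The mean-field value $V_{\MF}$ is defined in the same way with one particle, no bound on the action, and $\theta_t=(\mathrm{Law}(X_t),E\Psi(X_t))$.

We write $G=(b,\sigma)$. All data are Borel, and we assume the following throughout.

\medskip
$\mathbf{(H_1)}$ $G(t,0,\theta_0,0)$ is bounded, and $G$ is Lipschitz in $(x,\theta,a)$, uniformly in $t$.

\smallskip
$\mathbf{(H_2)}$ For $F=h,g,\Psi$, the function $F(t,0,\theta_0,0)$ is bounded and
\[
|F(t,x,\theta,a)-F(t,x',\theta',a')|\le C\Lambda\,\big(|x-x'|+\dd(\theta,\theta')+|a-a'|\big),
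\]
where $\Lambda=1+|x|+|x'|+|\theta|+|\theta'|+|a|+|a'|$. Variables on which $F$ does not depend are ignored.

\smallskip
$\mathbf{(H_3)}$ For $F=h,g,\Psi$, the following limits exist, uniformly in $t$ and locally uniformly in $(x,a)$:
\[
G^\infty(t,x,a)=\lim_{\lambda\to\infty}\lambda^{-1}G(t,\lambda x,\theta_0,\lambda a),\qquad
F^\infty(t,x,a)=\lim_{\lambda\to\infty}\lambda^{-2}F(t,\lambda x,\theta_0,\lambda a).
\]

$\mathbf{(H_4)}$ We have $h\ge-C(1+|x|+|\theta|+|a|)$ and $g\ge-C(1+|x|+|\theta|)$. Moreover $J_N(u)\ge C^{-1}\En(u)-C$ for all $N\ge2$ and all $u$.
\medskip

The functions $G^\infty$ and $F^\infty$ are positively homogeneous of degrees one and two. They inherit $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$, with no constant term in $\Lambda$. It follows from $\mathbf{(H_1)}$--$\mathbf{(H_3)}$ and Young's inequality that, for each $\varepsilon>0$,
\begin{multline}\label{rec}
|G(t,z+x,\theta,a)-G^\infty(t,x,a)|^2+|F(t,z+x,\theta,a)-F^\infty(t,x,a)|\\
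\le\varepsilon(|x|^2+|a|^2)+C_\varepsilon(1+|z|^2+|\theta|^2).
\end{multline}
This also holds, with $F^\infty=0$, uniformly over the $1$-Lipschitz functions $F$ of $x$ vanishing at $0$.

Since $\Psi_1=|x|^2$, (\ref{flat}) and $\mathbf{(H_2)}$ show that $\theta^N$ is a Lipschitz function of the positions for the norm $\|\cdot\|$, uniformly in $N$. So (\ref{particles}) is well posed, and the usual estimates give
\begin{equation}\label{Q}
EQ_T\le C(1+\En(u)),\qquad\text{where}\quad Q^i_t=\sup_{s\le t}|X^i_s|^2+\int_0^t|u^i_s|^2ds,\quad Q_t=\frac1N\sum_iQ^i_t .
\end{equation}

\begin{remark}
Hypothesis $\mathbf{(H_2)}$ allows quadratic functions of the state, its mean and the action, plus any Lipschitz function of $y$. By (\ref{Q}), the coercivity in $\mathbf{(H_4)}$ follows from the bound on $g$ if $h\ge C^{-1}|a|^2-C(1+|x|+|\theta|)$.

It also holds in the mean-variance example of \cite{BMM} without the constraint on wealth, if the volatility is bounded away from zero. Indeed, for $N\ge2$ the empirical variance $v_t$ has drift at least $C^{-1}\|u_t\|^2-Cv_t$. Thus $\En(u)\le CEv_T$, while the mean wealth is $O(1+\En(u)^{1/2})$.
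\end{remark}

\subsection{The limit control problem}

The following examples satisfy $\mathbf{(H_1)}$--$\mathbf{(H_4)}$ and show that $V_{\MF}$ can be the wrong limit. In both, $\A=\R$, $x_0=0$ and $dX^i_t=u^i_t\,dW^i_t$.

\medskip
\textbf{Example 1.} Let $d=2$, $\Psi(x)=(|x|^2,xx^*)$, $h=a^2$ and $g=|1-s|$, where $s\geq0$ is the difference between the two eigenvalues of the second moment matrix.

In the mean-field problem, $E[X_TX_T^*]$ is always a multiple of the identity. Hence $V_{\MF}=1$, and $u=0$ is optimal. The same is true for relaxed controls driven by martingale measures.

For $N$ particles, $s$ is at most the trace, whose expectation is $2\En(u)$. Hence $J_N(u)\ge E[s/2+|1-s|]\ge1/2$. Now give the first particle the action $c\sqrt N$ until $|X^1|=\sqrt N$, and use the action $0$ otherwise. Then $s=|X^1_T|^2/N\le1$ and $J_N=1-Es/2$. This number does not depend on $N$, is less than $1$ for every $c>0$, and tends to $1/2$ as $c\to\infty$. Therefore
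\[
V_N(\infty)=\tfrac12\quad\text{for every }N,\qquad V_{\MF}=1 .
\]

\textbf{Example 2.} One dimension and one moment are enough. Let $d=1$, $T=2$, $\Psi(x)=x^2$, $g=0$ and $h=\varepsilon^2a^2+\min(1,|y-1_{[0,1]}(t)|)$, with $0<\varepsilon<1/2$.

In the mean-field problem $y_t$ is nondecreasing. If it equals $v$ at time $1$, the cost is at least $(1-v)^++\min(1,v)=1$. For $N$ particles, use large actions to drive $|X^1|/\sqrt N$ quickly to $1$. At time $1$, drive it quickly to $\{0,1/\varepsilon\}$. In the limit of large actions it ends at $1/\varepsilon$ with probability $\varepsilon$, and the energy is $1/\varepsilon$. Thus $V_N(\infty)\le2\varepsilon<V_{\MF}$.

\subsubsection{The state process with major particles}

We use a common filtered space $(\Omega^0,P^0)$ with independent Brownian motions $B^1,\dots,B^K$, and an individual filtered space $(\Omega^1,P^1)$ with a Brownian motion $W$. We work on their product, as in \cite[Section 2.1]{CD}, and $E^1$ denotes integration over $\Omega^1$. For $X\in L^2(\Omega^1;\R^d)$ and $\xi\in(\R^d)^K$, let
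\[
\Theta(X,\xi)=\Big(P^1\circ X^{-1},\;E^1\Psi(X)+\sum_{j=1}^K\Psi^\infty(\xi^j)\Big).
\]
The first coordinate of the moment part is $E^1|X|^2+\sum_j|\xi^j|^2$. Hence (\ref{flat}) and $\mathbf{(H_2)}$ give, uniformly in $K$,
\begin{equation}\label{lip}
\dd(\Theta(X,\xi),\Theta(X',\xi'))^2\le C\Big(E^1|X-X'|^2+\sum_j|\xi^j-\xi'^j|^2\Big).
\end{equation}

\begin{definition}
A control with $K\ge0$ major particles consists of two such spaces and of progressive $\A$-valued processes $u$ on $\Omega^0\times\Omega^1$ and $\alpha^1,\dots,\alpha^K$ on $\Omega^0$, with finite energy $\En(u,\alpha)=E\int_0^T(|u_t|^2+\sum_j|\alpha^j_t|^2)dt$. Its state solves
\begin{equation}\label{limit}
\left\{
\begin{array}{ll}
dX_t=b(t,X_t,\theta_t,u_t)\,dt+\sigma(t,X_t,\theta_t,u_t)\,dW_t,&X_0=x_0,\\[2pt]
d\xi^j_t=b^\infty(t,\xi^j_t,\alpha^j_t)\,dt+\sigma^\infty(t,\xi^j_t,\alpha^j_t)\,dB^j_t,&\xi^j_0=0,\\[2pt]
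\theta_t=\Theta(X_t,\xi_t).
\end{array}\right.
\end{equation}
Its cost is
\[
J(u,\alpha)=E\Big[\int_0^Th(t,X_t,\theta_t,u_t)dt+g(X_T,\theta_T)\Big]+\sum_jE\Big[\int_0^Th^\infty(t,\xi^j_t,\alpha^j_t)dt+g^\infty(\xi^j_T)\Big].
\]
For $c\in[0,\infty]$, $V^K(c)$ is the infimum of $J$ over such controls with $|\alpha^j_t|\le c$, and $V(c)=\inf_KV^K(c)$.
\end{definition}

By (\ref{lip}), Picard iteration gives a unique solution of (\ref{limit}). If $\alpha=0$, then $\xi=0$, and for almost every $\omega^0$ the section $u(\omega^0,\cdot)$ is a mean-field control with state $X(\omega^0,\cdot)$. The cost $J$ is the average of the costs of these sections, so
\[
V(0)=V_{\MF}.
\]

\subsubsection{Approximation of the limit model}

Put $\ell(dt)=dt+\delta_T(dt)$ on $[0,T]$. An \emph{approximate trajectory} for $(u,\alpha)$ consists of a progressive process $\vartheta$ on $\Omega^0$, with values in the space of interaction variables, and of It\^o processes with square integrable coefficients
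\[
Z_t=x_0+\int_0^t\beta_sds+\int_0^t\gamma_sdW_s,\qquad
\zeta^j_t=\int_0^t\tilde\beta^j_sds+\int_0^t\tilde\gamma^j_sdB^j_s,
\]
the $\zeta^j$ being defined on $\Omega^0$. Its \emph{defect} is
\begin{multline*}
D=E\int_0^T\Big(|(\beta_t,\gamma_t)-G(t,Z_t,\vartheta_t,u_t)|^2+\sum_j|(\tilde\beta^j_t,\tilde\gamma^j_t)-G^\infty(t,\zeta^j_t,\alpha^j_t)|^2\Big)dt\\
+E\int\dd(\vartheta_t,\Theta(Z_t,\zeta_t))^2\,\ell(dt).
\end{multline*}
We call the squares in the first line \emph{residuals}. The \emph{apparent cost} $\tilde J$ is obtained by writing $(Z,\zeta,\vartheta)$ for $(X,\xi,\theta)$ in $J$. The same notions apply to (\ref{particles}), with the average over $i$ in place of $E^1$ and no major particles.

\begin{lemma}\label{stab}
With $C$ independent of $K$, and $\En=\En(u,\alpha)$,
\[
E\int\dd(\theta_t,\vartheta_t)^2\ell(dt)\le CD,\qquad|J(u,\alpha)-\tilde J|\le C\big(D+\sqrt{(1+\En)D}\big).
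\]
If $(u',\alpha')$ is another control on the same spaces, with energy $\En'$, then
\[
|J(u,\alpha)-J(u',\alpha')|^2\le C(1+\En+\En')\,\En(u-u',\alpha-\alpha').
\]
The same estimates hold for (\ref{particles}), uniformly in $N$.
\end{lemma}

\begin{proof}
Let $\Delta_t=E^1|X_t-Z_t|^2+\sum_j|\xi^j_t-\zeta^j_t|^2$. By (\ref{lip}),
$\dd(\theta_t,\vartheta_t)^2\le C\Delta_t+2\dd(\vartheta_t,\Theta(Z_t,\zeta_t))^2$.
The It\^o isometry and $\mathbf{(H_1)}$ then give $E\Delta_t\le C\int_0^tE\Delta_sds+CD$, so $E\Delta_t\le CD$. In the same way, $E[|X_t|^2+\sum_j|\xi^j_t|^2]\le C(1+\En)$. The bound on the costs follows from $\mathbf{(H_2)}$ and the Cauchy--Schwarz inequality. The constants do not depend on $K$, because the bounds on $G^\infty$ and $F^\infty$ have no constant term. The other assertions follow from the same computation.
\end{proof}

\begin{proposition}\label{upper}
If $r_N\to\infty$ and $r_N/\sqrt N\to c\in[0,\infty]$, then $\limsup_NV_N(r_N)\le V(c)$.
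\end{proposition}

\begin{proof}
Let $(u,\alpha)$ be admissible for $V^K(c)$, with $K=0$ if $c=0$. By Lemma \ref{stab}, we may truncate the controls and shrink $\alpha$ slightly. So we may assume that $|u|\le r_N$ and $\sqrt N|\alpha^j|\le r_N$ for large $N$.

On $\Omega^0\times(\Omega^1)^{\mathbb N}$ take $\vartheta=\theta$ and
\[
(W^i,u^i,Z^i)=
\begin{cases}
(B^i,\ \sqrt N\alpha^i,\ x_0+\sqrt N\xi^i),&i\le K,\\
(W,u,X)(\omega^0,\omega^i),&K<i\le N.
\end{cases}
\]
This is an approximate trajectory of (\ref{particles}). The residuals vanish for $i>K$. By (\ref{rec}), those with $i\le K$, divided by $N$, tend to zero in $L^1$, and the apparent cost tends to $J(u,\alpha)$.

Fix $t$. By the law of large numbers given $\omega^0$ and by $\mathbf{(H_3)}$, the empirical law and moments of the $Z^i_t$ converge almost surely to $\theta_t$ for $\dd$. The squared distance is at most $C(1+|\theta_t|^2+\sum_j|\xi^j_t|^2+N^{-1}\sum_{i>K}|Z^i_t|^2)$. This bound is uniformly integrable, with expectation bounded in $t$. Hence the defect tends to zero, and Lemma \ref{stab} gives $J_N\to J(u,\alpha)$.
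\end{proof}

\subsection{Identification of the limit}

We now state the main results.

\begin{theorem}\label{main}
Assume $\mathbf{(H_1)}$--$\mathbf{(H_4)}$. Let $r_N\in(0,\infty]$ satisfy $r_N\to\infty$ and $r_N/\sqrt N\to c\in[0,\infty]$. Then
\[
\lim_{N\to\infty}V_N(r_N)=V(c).
\]
The function $V$ is finite, nonincreasing and continuous on $[0,\infty]$, and $V(0)=V_{\MF}$.
\end{theorem}

For a control $u$ of $N$ particles, let $\theta'^N$ be an independent copy of $\theta^N$. We measure concentration of energy and randomness of the interaction by
\[
\mathrm{Con}(u)=E\Big[1\wedge\max_i\frac1N\int_0^T|u^i_t|^2dt\Big],\qquad
\mathrm{Ran}(u)=E\int1\wedge\dd(\theta^N_t,\theta'^N_t)\,\ell(dt).
\]

\begin{theorem}\label{cond}
Assume $\mathbf{(H_1)}$--$\mathbf{(H_4)}$, and let $u^N$ be controls of $N$ particles. If $\mathrm{Con}(u^N)\to0$ or $\mathrm{Ran}(u^N)\to0$ along a subsequence, then $\liminf J_N(u^N)\ge V_{\MF}$ along that subsequence. In particular, if $J_N(u^N)\to V(c)<V_{\MF}$, both quantities have a positive lower limit.
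\end{theorem}

The proofs rest on two lemmas. The first replaces many light particles by a continuum, with no restriction on how their coefficients depend on the common past.

\begin{definition}
Let $M\ge1+|x_0|$ and $\eta>0$. An \emph{$(M,\eta)$-cloud} on $\Omega^0$ is a finite family, indexed by $k\ge1$, of constants $\pi_k\in(0,\eta]$, stopping times $s_k$ (possibly infinite), progressive $\A$-valued processes $v^k$, and It\^o processes
\[
dZ^k_t=\beta^k_tdt+\gamma^k_tdB^{i(k)}_t,\qquad Z^k_0=x_0,
\]
with the following properties.

(a) The processes $\beta^k,\gamma^k,v^k$ vanish before the birth time $s_k$, and the martingale parts of distinct $Z^k$ are orthogonal.

(b) The weights $p^k_t=\pi_k1_{\{t\ge s_k\}}$ have sum at most $1$. We give the remaining weight $p^0_t$ to a reservoir $Z^0\equiv x_0$, whose coefficients and action are zero.

(c) Almost surely, $|Z^k_t|\le M$ and $\int_0^T\sum_{k\ge0}p^k_tf^k_t\,dt\le M$. Here $f^k_t=1+|\beta^k_t|^2+|\gamma^k_t|^2+|v^k_t|^2$ for $t<T$, and $f^k_T=1$.
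\end{definition}

\begin{lemma}\label{cloud}
For all $M$ and $\varepsilon>0$ there is $\eta>0$ with the following property. For every $(M,\eta)$-cloud there are an individual space $\Omega^1$ and a progressive index process $I$ on $\Omega^0\times\Omega^1$ such that
\[
\bar Z_t=x_0+\int_0^t\beta^{I_s}_sds+\int_0^t\gamma^{I_s}_sdW_s,\qquad\bar p^k_t=P^1(I_t=k)
\]
satisfy
\begin{equation}\label{close}
E\int\Big(|\bar Z_t-Z^{I_t}_t|^2+\sum_{k\ge0}|\bar p^k_t-p^k_t|f^k_t\Big)\ell(dt)\le\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$. Constants $C'$ may depend on $M$ and $\delta$, but not on $\eta$ or on the cloud.

\emph{Step 1: regularization.} Let $\varphi$ be the probability density proportional to $\exp(-\sqrt{1+|z/\delta|^2})$, and set
\[
\rho_t(z)=\sum_{k\ge0}p^k_t\varphi(z-Z^k_t),\qquad w_k(t,z)=\frac{p^k_t\varphi(z-Z^k_t)}{\rho_t(z)} .
\]
Each derivative of $\varphi$ is bounded by a multiple of $\varphi$, and $\varphi(z-Z^k_t)\le e^{2M/\delta}\rho_t(z)$. Hence, for each multi-index $\nu$,
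\begin{equation}\label{w}
|\partial^\nu_zw_k|\le C'_\nu\,p^k_t,\qquad|\partial^\nu_z\sqrt{w_k}|\le C'_\nu\sqrt{p^k_t}.
\end{equation}
Let $\mathcal L_t$ be the generator with drift $\bar b=\sum_kw_k\beta^k$ and diffusion matrix $\bar a=\sum_kw_k\gamma^k\gamma^{k*}$. Since $Z^k=x_0$ up to its birth,
\[
\rho_t=\varphi(\cdot-x_0)+\sum_{k\ge1}\pi_k\big(\varphi(\cdot-Z^k_t)-\varphi(\cdot-x_0)\big).
\]
It\^o's formula therefore gives, in $L^2(\R^d)$,
\[
d\rho_t=\mathcal L_t^*\rho_t\,dt+d\mathcal M_t,\qquad d\mathcal M_t=-\sum_{k\ge1}\pi_k\nabla\varphi(\cdot-Z^k_t)\cdot\gamma^k_tdB^{i(k)}_t .
\]
By (a) and (c), the scalar quadratic variation satisfies $\langle\mathcal M\rangle_T\le\eta M\|\nabla\varphi\|^2_{L^2}$.

\emph{Step 2: removal of the martingale term.} Freeze $\omega^0$. Let $\bar\rho_t$ be the law at time $t$ of the sliding equation
\[
dY_t=\sum_kw_k(t,Y_t)\beta^k_t\,dt+\sum_k\sqrt{w_k(t,Y_t)}\,\gamma^k_t\,d\tilde W^k_t,\qquad Y_0\sim\rho_0,
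\]
where the $\tilde W^k$ are new independent Brownian motions. By (\ref{w}) and (c), this equation is well posed and $\int|z|^4\bar\rho_t(dz)\le C'$. The flow $\bar\rho$ is adapted to the common filtration and solves $\partial_t\bar\rho=\mathcal L^*_t\bar\rho$.

We use the following classical fact \cite[Chapter 4]{Ro}. Consider a linear, possibly degenerate, parabolic equation whose coefficients are measurable in time and bounded together with each of their space derivatives. If the initial datum lies in every $H^s(\R^d)$, there is a solution that is continuous with values in every $H^s$. By (\ref{w}) and (c), a time change puts $\mathcal L$ and $\mathcal L^*$ in this class. Duality with the backward equation gives uniqueness for the forward equation among bounded, weakly continuous $H^{-s}$-valued flows. In particular $\bar\rho$ is its only probability solution, and $\bar\rho\in C([0,T];H^2)$.

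Put $e_t=\rho_t-\bar\rho_t$, so that $e_0=0$. Integration by parts gives
\[
2\int e_t\,\mathcal L_t^*e_t=-\int\bar a\nabla e_t\cdot\nabla e_t+\int\Big(\frac12\sum_{i,j}\partial_{ij}\bar a_{ij}-\operatorname{div}\bar b\Big)e_t^2\le C'\sum_kp^k_tf^k_t\,\|e_t\|^2_{L^2}.
\]
The time integral of the factor $C'\sum_kp^k_tf^k_t$ is at most $C'M$. Apply It\^o's formula to $\|e_t\|^2_{L^2}$, discounted at this rate, and then the Burkholder--Davis--Gundy inequality. We obtain
\[
E\sup_t\|e_t\|_{L^2}^2\le C'E\langle\mathcal M\rangle_T\le C'\eta .
\]
Let $e^*=\sup_t\int(1+|z|^2)|e_t(z)|dz$. Splitting the integral at $|z|=R\ge1$ and using the fourth moments, we get
\begin{equation}\label{estar}
Ee^*\le C'\big(R^{2+d/2}\sqrt\eta+R^{-2}\big).
\end{equation}

\emph{Step 3: chattering.} Let $\Omega^1$ carry $W$, a variable $\tilde Z_0$ of law $\rho_0$, and a sequence of uniform variables, all independent. Take a regular grid of $[0,T]$. At each grid time $t$, including $T$, draw $I_t$ with probabilities $w_k(t,\tilde Z_t)$, and keep it until the next grid time. Let $d\tilde Z_t=\beta^{I_t}_tdt+\gamma^{I_t}_tdW_t$.

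Freeze $\omega^0$ and let the mesh tend to zero. The drift and the diffusion matrix of $\tilde Z$ are dominated by the integrable function $\sum_kf^k_t$. So the laws of $\tilde Z$ are tight and have bounded fourth moments. Let $\mu_t$ be the marginals of a limit point, and let $t'$ be the last grid time up to $t$. For $\psi$ bounded and Lipschitz,
\[
E^1[1_{\{I_t=k\}}\psi(\tilde Z_t)]=E^1[w_k(t',\tilde Z_{t'})\psi(\tilde Z_{t'})]+o(1)\longrightarrow\int w_k(t,z)\psi(z)\mu_t(dz).
\]
This holds for $t=T$ and for every $t$ that is not a birth time. Passing to the limit in It\^o's formula shows that $\partial_t\mu=\mathcal L^*_t\mu$, so $\mu=\bar\rho$. For these $t$, the law of $(\tilde Z_t,I_t)$ thus converges to $w_k(t,z)\bar\rho_t(dz)$, together with second moments.

For $k\ge1$ we have $P^1(I_t=k)\le C'p^k_{t'}\le C'p^k_t$, and hence $E^1|\tilde Z_t|^2\le C'$. So dominated convergence applies in $(t,\omega^0)$. The left side of (\ref{close}), with $\tilde Z$ in place of $\bar Z$, tends to
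\[
E\int\sum_k\Big(\int|z-Z^k_t|^2w_k\bar\rho_t\,dz+f^k_t\Big|\int w_k\bar\rho_t\,dz-p^k_t\Big|\Big)\ell(dt)\le C\delta^2+C'Ee^* .
\]
The inequality uses $w_k\rho_t=p^k_t\varphi(\cdot-Z^k_t)$, (\ref{w}) and (c). Finally, $\bar Z-\tilde Z=x_0-\tilde Z_0$ has second moment $C\delta^2$. We conclude by choosing $\delta$, then $R$ and $\eta$ in (\ref{estar}), and then the mesh.
\end{proof}

The second lemma turns any control of bounded energy into a control with major particles.

\begin{lemma}\label{dec}
For all $C_0$ and $\varepsilon_0>0$ there are $N_0$, $L_0\ge1$ and $\eta_0>0$ with the following property. Let $N\ge N_0$ and $\En(u)\le C_0$. Take the space of $u$ as common space, with $B^i=W^i$. Then there is a control $(\bar u,\alpha)$ with $N$ major particles such that
\[
J(\bar u,\alpha)\le J_N(u)+\varepsilon_0,\qquad\En(\bar u,\alpha)\le C_0+1,\qquad E\int1\wedge\dd(\theta_t,\theta^N_t)\,\ell(dt)\le\varepsilon_0 .
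\]
Moreover, there is a stopping time $\tau\le T$ with $Q_\tau\le L_0$ and
\begin{equation}\label{alpha}
|\alpha^i_t|\le N^{-1/2}|u^i_t|\,1_{\{t<\tau\}}1_{\{Q^i_\tau\ge\eta_0N\}} .
\end{equation}
\end{lemma}

\begin{proof}
We use parameters $n_0,\varepsilon,n,\varepsilon',\eta$, to be fixed in this order. The integers $n_0,n$ are large and the others are small. Constants $C$ depend only on the data and on $C_0$.

\emph{Step 1: stopping the population.} By (\ref{Q}), $\sum_{l\ge0}2^lP(Q_T\ge2^l)\le2EQ_T\le C$. Hence some $L=2^l$ with $n_0\le l<2n_0$ satisfies $LP(Q_T\ge L)\le C/n_0$. Put
\[
\tau=T\wedge\inf\{t:Q_t\ge L\},\qquad\hat X^i_t=X^i_{t\wedge\tau},\qquad\hat u^i_t=u^i_t1_{\{t<\tau\}},\qquad\vartheta_t=\theta^N_{t\wedge\tau}.
\]
Then $Q_\tau\le L$ and $|\vartheta_t|^2\le CL$. Let $\hat J$ be the apparent cost of $(\hat X,\hat u,\vartheta)$. On $\{\tau=T\}$ the pathwise cost is unchanged. On $\{\tau<T\}$ the new one is at most $CL$, and by $\mathbf{(H_4)}$ the old one is at least $-C(1+Q_T^{1/2})$. Thus
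\begin{equation}\label{stop}
LP(\tau<T)\le C/n_0,\qquad\hat J\le J_N(u)+Cn_0^{-1/2}.
\end{equation}

\emph{Step 2: choice of the scales.} We have $\sum_{l\ge0}4^l1_{\{Q^i_\tau\ge4^l\}}\le2Q^i_\tau$. Divide the integers $l\ge n$ into their $n$ classes modulo $n$. For one of these classes, that is, for some $l_0\in[n,2n)$, the radii $R_j=2^{l_0+jn}$ satisfy
\begin{equation}\label{kappa}
\kappa:=\frac1N\sum_i\sum_{j\ge0}R_j^2\,1_{\{Q^i_\tau\ge R_j^2\}}\le2L,\qquad E\kappa\le C/n .
\end{equation}
Assume $N\ge16^n/\eta$. Let $j_*\ge0$ be the largest $j$ with $R_j^2\le\eta N$, so that $R_{j_*}^2>4^{-n}\eta N$. For $j\le j_*$ let $\tau_{ij}=\inf\{t\le\tau:Q^i_t\ge R_j^2\}$, with $\inf\emptyset=\infty$, and put $\tau_{i,j_*+1}=\infty$. By continuity, $|\hat X^i_{t\wedge\tau_{ij}}|\le R_j$ for $j\le j_*$. Define the pieces
\[
Y^{ij}_t=\hat X^i_{t\wedge\tau_{i,j+1}}-\hat X^i_{t\wedge\tau_{ij}},\qquad u^{ij}_t=\hat u^i_t\,1_{\{\tau_{ij}\le t<\tau_{i,j+1}\}},\qquad0\le j\le j_* .
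\]

\emph{Step 3: the major particles and the cloud.} The last pieces give the major particles:
\[
\zeta^i=N^{-1/2}Y^{ij_*},\qquad\alpha^i=N^{-1/2}u^{ij_*}.
\]
Then (\ref{alpha}) holds with $\eta_0=4^{-n}\eta$, and we take $L_0=4^{n_0}$. With $\lambda_j=\sqrt{2nL}/R_j$, the cloud has the following members.
\[
\begin{array}{l|l|l|l|l}
k&Z^k_t&v^k_t&\pi_k&s_k\\ \hline
i&\hat X^i_{t\wedge\tau_{i0}}&\hat u^i_t1_{\{t<\tau_{i0}\}}&(1-1/n)/N&0\\[2pt]
(i,j),\ j<j_*&x_0+\lambda_jY^{ij}_t&\lambda_ju^{ij}_t&1/(N\lambda_j^2)&\tau_{ij}
\end{array}
\]
The born members of the second kind have total weight at most $\kappa/(2nL)\le1/n$. So (b) holds, and $p^0_t\le1/n$. Every $\pi_k$ is at most $\eta$. Pieces of one particle move during disjoint time intervals, which gives (a). The states are bounded by $4^n+|x_0|+2^{n+1}\sqrt{2nL}$. Finally, the weights compensate the dilations, so
\begin{equation}\label{energy}
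\sum_kp^k_t|v^k_t|^2+\sum_i|\alpha^i_t|^2\le\|\hat u_t\|^2,\qquad\sum_kp^k_tf^k_t\le C(L+\|\hat u_t\|^2).
\end{equation}
Since $\int_0^T\|\hat u_t\|^2dt\le L$, we have an $(M,\eta)$-cloud, where $M\ge L_0$ depends on $n_0$ and $n$ but not on $N$, $u$ or $\eta$.

\emph{Step 4: errors made by cutting.} Fix $(t,\omega^0)$ and put
\[
\mathrm{Err}_t=C(\varepsilon+1/n)(L+\|\hat u_t\|^2)+C_\varepsilon L(\kappa+1/n).
\]
Let $F$ be $h$, $g$, $\Psi$, or a $1$-Lipschitz function vanishing at $0$. We claim that
\begin{equation}\label{split}
\Big|\frac1N\sum_iF(t,\hat X^i_t,\vartheta_t,\hat u^i_t)-\sum_kp^k_tF(t,Z^k_t,\vartheta_t,v^k_t)-\sum_iF^\infty(t,\zeta^i_t,\alpha^i_t)\Big|\le\mathrm{Err}_t .
\end{equation}
Let $\mathrm{Res}_t$ be the sum of $\sum_kp^k_t|(\beta^k_t,\gamma^k_t)-G(t,Z^k_t,\vartheta_t,v^k_t)|^2$ and of the residuals of the $\zeta^i$. We also claim that
\begin{equation}\label{res}
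\mathrm{Res}_t\le\mathrm{Err}_t+CL1_{\{t\ge\tau\}} .
\end{equation}
Pieces that have not started contribute nothing. The other terms are of three types.

(i) \emph{Particles with $t<\tau_{i0}$.} They appear in the first two sums of (\ref{split}) with weights $1/N$ and $(1-1/n)/N$. The total error is at most $C(L+\|\hat u_t\|^2)/n$. Their residuals vanish for $t<\tau$.

(ii) \emph{The reservoir and the members whose time interval has ended.} Their coefficients and actions are zero. A finished member $i$ has $|Z^k_t|\le R_0$ and $Q^i_\tau\ge R_0^2$. A finished member $(i,j)$ has $|Y^{ij}_t|\le2R_{j+1}$ and $Q^i_\tau\ge R^2_{j+1}$. So the sum of $p^k_t(1+|Z^k_t|^2)$ over this type is at most $C(\kappa+1/n)$. Its contribution to (\ref{split}) and (\ref{res}) is at most $CL(\kappa+1/n)$.

(iii) \emph{Particles with $\tau_{ij}\le t<\tau_{i,j+1}$, each with its current piece.} Apply (\ref{rec}) with $(z,x,a)=(\hat X^i_{\tau_{ij}},Y^{ij}_t,\hat u^i_t)$ and divide by $N$. If $j<j_*$, apply it also with $(z,x,a)=(x_0,\lambda_jY^{ij}_t,\lambda_j\hat u^i_t)$ and multiply by $\pi_{(i,j)}$. By homogeneity, the terms of the particle and of the piece in (\ref{split}) are both compared with $N^{-1}F^\infty(t,Y^{ij}_t,\hat u^i_t)$. They differ by at most
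\[
\frac{2\varepsilon}N\big(|Y^{ij}_t|^2+|\hat u^i_t|^2\big)+C_\varepsilon L\,\frac{R_j^2}N ,
\]
where we used $\pi_{(i,j)}\le R_j^2/N$. For $t<\tau$, the coefficients of $Y^{ij}$ are $G(t,\hat X^i_t,\vartheta_t,\hat u^i_t)$. So the same two applications of (\ref{rec}) bound the weighted residual of the piece by twice this quantity. We sum over $i$, using $|Y^{ij}_t|^2\le4Q^i_\tau$.

This proves (\ref{split}), and (\ref{res}) for $t<\tau$. For $t\ge\tau$ all coefficients and actions vanish, and
\[
\mathrm{Res}_t\le C\Big(1+|\vartheta_t|^2+\sum_kp^k_t|Z^k_t|^2+\sum_i|\zeta^i_t|^2\Big)\le CL.
\]
Both claims are proved. Now set
\[
\tilde\theta_t=\Big(\sum_kp^k_t\delta_{Z^k_t},\ \sum_kp^k_t\Psi(Z^k_t)+\sum_i\Psi^\infty(\zeta^i_t)\Big).
\]
The measures in $\vartheta_t$ and $\tilde\theta_t$ have first moments at most $C\sqrt L$. Hence (\ref{split}), Kantorovich duality and (\ref{flat}) give $\dd(\vartheta_t,\tilde\theta_t)^2\le C\sqrt L\,\mathrm{Err}_t$. By (\ref{kappa}),
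\[
E\int\mathrm{Err}_t\,\ell(dt)\le L\,(C\varepsilon+C_\varepsilon/n).
\]

\emph{Step 5: passage to a continuum.} Let $\eta\le1$ be given by Lemma \ref{cloud} for $M$ and $\varepsilon'\le1$, and put $\bar u_t=v^{I_t}_t$. By (\ref{close}) and (\ref{energy}), $\En(\bar u,\alpha)\le C_0+1$.

Consider the approximate trajectory $(\bar Z,\zeta,\vartheta)$ for $(\bar u,\alpha)$. We compare its residuals, its law, its moments and its apparent cost with those of the cloud in two stages. First we replace $\bar Z_t$ by $Z^{I_t}_t$, using $\mathbf{(H_1)}$, $\mathbf{(H_2)}$ and (\ref{lip}). Then we replace the probabilities $\bar p^k_t$ by $p^k_t$, using that the functions being averaged are bounded by $C_Mf^k_t$. With (\ref{close}), (\ref{stop}) and Step 4, this yields
\begin{align*}
D&\le C/n_0+L_0^{3/2}(C\varepsilon+C_\varepsilon/n)+C_M\sqrt{\varepsilon'},\\
\tilde J&\le J_N(u)+Cn_0^{-1/2}+L_0(C\varepsilon+C_\varepsilon/n)+C_M\sqrt{\varepsilon'} .
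\end{align*}
Choosing $n_0,\varepsilon,n,\varepsilon'$ in turn makes all the errors as small as we wish, uniformly in $u$ and in $N\ge N_0:=16^n/\eta$. Since $\vartheta=\theta^N$ on $\{\tau=T\}$, Lemma \ref{stab} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cond}]
Passing to a further subsequence, we may assume that $J_N(u^N)$ is bounded. Then $\En(u^N)\le C_0$ by $\mathbf{(H_4)}$. We write $u$ for $u^N$.

Suppose that $\mathrm{Con}(u)\to0$, and apply Lemma \ref{dec}. Up to time $\tau$ we have $|\theta^N|^2\le CL_0$. The Burkholder--Davis--Gundy and Gronwall inequalities give $E(Q^i_\tau)^2\le CL_0^2+CE(\int_0^\tau|u^i_t|^2dt)^2$. Since $Q_\tau\le L_0$, it follows that
\[
\frac1{N^2}\sum_iE(Q^i_\tau)^2\le CL_0^2\Big(\frac1N+\mathrm{Con}(u)\Big)\longrightarrow0 .
\]
By (\ref{alpha}),
\[
E\int_0^T\sum_i|\alpha^i_t|^2dt\le L_0\,P\big(\max_iQ^i_\tau\ge\eta_0N\big)\longrightarrow0 .
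\]
Lemma \ref{stab} is uniform in the number of major particles. Hence $V_{\MF}\le J(\bar u,0)\le J_N(u)+\varepsilon_0+o(1)$, and $\varepsilon_0$ is arbitrary.

Suppose now that $\mathrm{Ran}(u)\to0$. We use only Step 1 of the proof of Lemma \ref{dec}, and write $\vartheta_t=(m_t,y_t)$. Choose an independent uniform index $I\in\{1,\dots,N\}$ at time $0$. Then $\hat u^I$, with the Brownian motion $W^I$, is a mean-field control. The law and moments of $\hat X^I_t$ are $\bar\vartheta_t=(Em_t,Ey_t)$. Let primes denote an independent copy. By convexity, (\ref{flat}) and $|\vartheta_t|^2\le CL$,
\begin{align*}
E\,\dd(\vartheta_t,\bar\vartheta_t)^2&\le CE\big[\mathcal W_1(m_t,m'_t)^2+|y_t-y'_t|\big]\\
&\le CL\Big(P(\tau<T)+E[1\wedge\dd(\theta^N_t,\theta'^N_t)]\Big).
\end{align*}
So the approximate trajectory $(\hat X^I,\bar\vartheta)$ has defect at most $D'=C/n_0+CL\,\mathrm{Ran}(u)$. Its apparent cost is within $C(D'+\sqrt{D'})$ of $\hat J$. Apply Lemma \ref{stab} and (\ref{stop}), then let $N\to\infty$ and $n_0\to\infty$.
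\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bound is Proposition \ref{upper}. With $\mathbf{(H_4)}$, it also shows that $V$ is finite. Take controls $u^N$ bounded by $r_N$ with $J_N(u^N)\le V_N(r_N)+1/N$. Since $J_N(0)\le C$, their energies are bounded.

If $c=0$, then $\mathrm{Con}(u^N)\le Tr_N^2/N\to0$, and Theorem \ref{cond} gives the lower bound. If $c=\infty$, Lemma \ref{dec} gives $V(\infty)\le J_N(u^N)+\varepsilon_0$ for large $N$. If $0<c<\infty$, the actions $\alpha^i$ of that lemma are bounded by $r_N/\sqrt N$. Multiplying them by $c\sqrt N/r_N\to1$ makes them admissible for $V(c)$. By Lemma \ref{stab} this changes the cost by $o(1)$, and the lower bound follows again.

Monotonicity of $V$ is clear. Let $c_l\to c$ in $[0,\infty]$. By the convergence just proved, we can choose $N_l\uparrow\infty$ and $r'_l\to\infty$ with $r'_l/\sqrt{N_l}\to c$ and $|V_{N_l}(r'_l)-V(c_l)|\le1/l$. The same convergence gives $V_{N_l}(r'_l)\to V(c)$, so $V$ is continuous.
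\end{proof}

By Example 1, the scale $\sqrt N$ is sharp: there $V(c)<V(0)$ for every $c>0$. We next give two cases in which the usual mean-field limit remains valid at quadratic growth.

\begin{corollary}\label{nogap}
Assume $\mathbf{(H_1)}$--$\mathbf{(H_4)}$ and one of the following conditions.

1) The coefficients $b,\sigma$ do not depend on $y$, and $h,g$ do not decrease when $y$ is replaced by $y+\Psi^\infty(x)$, for any $x$. This holds in particular when none of the data depend on $y$.

2) $\sigma^\infty=0$.

Then $V_N(\infty)\to V_{\MF}$.
\end{corollary}

\begin{proof}
It suffices to show that $J(u,\alpha)\ge V_{\MF}$ for every control with major particles.

1) By $\mathbf{(H_4)}$, $h^\infty$ and $g^\infty$ are nonnegative. Replacing $\alpha$ by $0$ leaves $X$ unchanged and does not increase the cost.

2) The $\xi^j$ solve ordinary differential equations. After freezing $\omega^0$, we may assume that $\alpha$, $\xi$ and $\theta$ are deterministic. Add to $\Omega^1$ an independent label, known at time $0$, equal to each $j\in\{1,\dots,K\}$ with probability $\lambda^{-2}$, and to $0$ otherwise. On label $0$ use the action $u$ and the state $X$. On label $j$ use the action $\lambda\alpha^j$ and the state $x_0+\lambda\xi^j$. With $\vartheta=\theta$, this is an approximate trajectory without major particles. By (\ref{rec}) and $\sigma^\infty=0$, its defect tends to $0$ and its apparent cost tends to $J(u,\alpha)$ as $\lambda\to\infty$. Lemma \ref{stab} gives the claim.
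\end{proof}

Finally, the infimum over $K$ is needed, even with uniformly elliptic noise.

\begin{proposition}
For each $K\ge0$ there are data satisfying $\mathbf{(H_1)}$--$\mathbf{(H_4)}$, with $\sigma\sigma^*\ge\mathrm{Id}$, such that $V^{K+1}(\infty)<V^K(\infty)=V_{\MF}$.
\end{proposition}

\begin{proof}
Take $d=K+2$, $\A=\R$, $x_0=0$, $b=0$, $\sigma=\sqrt{1+a^2}\,\mathrm{Id}$, $h=a^2$ and $\Psi(x)=(|x|^2,xx^*)$. Let $g=-\lambda\min(1,s)$, where $s\ge0$ is the difference between the two smallest eigenvalues of the matrix part of $y$.

At time $T$, this matrix is a multiple of the identity plus $\sum_j\xi^j_T\xi^{j*}_T$. With at most $K$ major particles the sum has rank at most $d-2$. So $s=0$ and the value is $0$. With $K+1$ major particles, take $u=0$ and $\alpha^j=1$. The $\xi^j_T$ are $d-1$ independent nondegenerate Gaussian vectors, so $s>0$ almost surely. The cost $(K+1)T-\lambda E\min(1,s)$ is negative for large $\lambda$.
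\end{proof}

\section{Conclusion}

Measure valued controls account for rapid oscillations of the action. At quadratic growth, a large system can also concentrate its effort on a few particles, whose noise then survives the averaging. Under $\mathbf{(H_1)}$--$\mathbf{(H_4)}$ this is the only correction to the mean-field value, and the system (\ref{limit}) describes it exactly. We have identified the limit as an infimum. We have not proved that it is attained, nor given a rate of convergence.

\end{document}
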